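# Verifying the Verifier: Nested Verification Closures and the Integer Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The verification scheme of Dey and Pokutta turns a cutting-plane operator M into a stronger operator ∂M, which accepts an integral inequality whenever M refutes its negation. The scheme can be applied to its own output. Starting from the identity operator, one application gives the integer hull in dimension one, and two applications give it in dimension two. We ask how many are needed in dimension $n$, and show that in the worst case the answer lies between $(\frac18-o(1))\,n\ln n$ and $(\frac1{2e}+o(1))\,n\ln n$. The upper bound holds for all compact convex sets. The lower bound holds for a suitable integer-free affine image of every convex body, and in particular for a rational simplex. For every fixed $\mu<1$, the worst case remains $\Theta(n\log n)$ when the innermost operator may impose integrality on any $\mu n$ integral linear forms at once.

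## 1 Introduction

A cutting-plane procedure can often confirm an inequality that it cannot derive. Dey and Pokutta [9] made this the basis of their verification scheme ($\mathbb V$-scheme): propose an integral inequality $cx\le d$, add its negation $cx\ge d+1$ to the relaxation, and ask a given procedure for a contradiction. The result is again a cutting-plane procedure, so it can serve as the verifier in turn. We study how deeply verifications must be nested before every valid inequality is obtained.

For a compact convex set $K\subseteq\mathbb R^n$ let $K_I=\operatorname{conv}(K\cap\mathbb Z^n)$, and call $K$ *integer-free* if $K_I=\emptyset$. An *operator* M maps compact convex sets to compact convex sets, preserves inclusion, and satisfies $K_I\subseteq \mathrm M(K)\subseteq K$. Examples are the identity I, the Gomory–Chvátal closure GC and the split closure SC. We write $\mathrm M\subseteq\mathrm M'$ if $\mathrm M(K)\subseteq\mathrm M'(K)$ for all $K$.

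**Definition 1** ([9]). *The $\mathbb V$-closure of an operator* M *is*
$$\partial \mathrm M(K):=\{x \mid cx\le d \text{ for all }(c,d)\in\mathbb Z^n\times\mathbb Z\text{ with }\mathrm M(K\cap\{y\mid cy\ge d+1\})=\emptyset\}.$$

**Definition 2.** *The* nested $\mathbb V$-closures *are $\partial^0\mathrm M:=\mathrm M$ and $\partial^{k+1}\mathrm M:=\partial(\partial^k\mathrm M)$. The* depth *$\delta_{\mathrm M}(K)$ of an integer-free set $K$ is the least $k$ with $\partial^k\mathrm M(K)=\emptyset$, and $\delta:=\delta_{\mathrm I}$. By $\nu(n)$ we denote the least $k$ such that $\partial^k\mathrm I(P)=P_I$ for all rational polytopes $P\subseteq\mathbb R^n$.*

Nesting differs from running several rounds of a fixed operator ∂M, which is the iteration studied in [9]. It is shown there that $\partial\mathrm I=\mathrm{GC}$ and that $\partial\mathrm{GC}(P)=P_I$ in the plane, where the GC rank is unbounded. Thus $\nu(1)=1$ and $\nu(2)=2$. One might expect linear growth, all the more since a single level can do more than branch in two.

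**Example 1.** Let $n\ge2$ and $P=\{x\mid x_i\ge\frac12\ \forall i,\ \sum_i x_i\le n-\frac12\}$. This simplex has lattice width $(n-1)/2$, so fixing one integral linear form by bisection takes about $\log_2 n$ steps. Yet I verifies the $n+1$ inequalities $x_i\ge1$ and $\sum_i x_i\le n-1$, which are inconsistent. Hence $\delta(P)=1$. □

Our main result is that the growth is nevertheless superlinear:
$$\tfrac18\,n\ln n-O(n\ln\ln n)\ \le\ \nu(n)\ \le\ \tfrac1{2e}\,n\ln n+O(n\ln\ln n).\tag{1}$$
The two constants are $0.125$ and $0.1839\ldots$.

We know of no earlier study of $\partial^k\mathrm M$, but several known results bear on it. The bound of Cook, Coullard and Turán [4] on the GC rank of integer-free polytopes implies that $\nu(n)$ is finite. Bisecting flat directions, in the manner of Lenstra [17], gives $O(n\log n)$ with a larger constant. In the other direction, Helly's theorem unfolds $k$ levels into a tree with at most $(n+1)^k$ leaves, so exponential bounds on tree size in the style of [6, 8, 20] lead only to $\Omega(n/\log n)$ levels. Finally, integer programs can now be solved with search trees of size $(\log n)^{O(n)}$ [21] and even $2^{O(n)}$ [18]. These algorithms enumerate the integer points of projections, and (1) shows that nested verification cannot match the logarithm of their tree size.

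**Outline and contribution.** In Section 2, we describe nested verification as a game and collect its basic properties. In Section 3, we prove the upper bound in (1), for every operator and every compact convex set.

In Section 4, we bound the depth of a convex body from below in terms of the volumes of its lattice projections. The bound holds even when the innermost operator is the *lattice closure* [7]
$$\mathrm{LC}_m(K):=\bigcap_{\Pi\in\mathbb Z^{m\times n}}\operatorname{conv}\{x\in K\mid \Pi x\in\mathbb Z^m\}.$$
For $m\ge1$ this operator is at least as strong as GC, SC and the $m$-branch split closure.

In Section 5, we apply this bound to an affine image of an arbitrary convex body and obtain the lower bound in (1). More generally, the worst-case depth over $\mathrm{LC}_m$ is $\Theta((n-m)\log n)$ once $n-m$ exceeds a suitable constant times $n\ln\ln n/\ln n$.

## 2 General properties of nested $\mathbb V$-closures

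Throughout, $n\ge3$, the letter $C$ denotes absolute constants that may change from line to line, and $t^+=\max\{t,0\}$. A *convex body* is a compact convex set with nonempty interior.

A *lattice flat* is a nonempty affine subspace $L$ spanned by its integer points. We identify $(L,L\cap\mathbb Z^n)$ with $(\mathbb R^p,\mathbb Z^p)$ and measure volume in these coordinates, on $L$ and on its translates. A *lattice projection of rank $j$* is a linear map $\pi:\mathbb R^p\to\mathbb R^j$ with $\pi(\mathbb Z^p)=\mathbb Z^j$. For a convex body $K$, put
$$v_j(K):=\min\{\operatorname{vol}(\pi K)\mid \pi\text{ is a lattice projection of rank }j\}.$$
The minimum exists because $\mathbb Z^p$ has only finitely many sublattices of bounded determinant.

Both of our bounds use the subspace flatness theorem, which answers a question of Kannan and Lovász [15].

**Theorem 1** (Reis and Rothvoss [21]). *There is $\kappa=O(\ln^3 n)$ such that every convex body $K\subseteq\mathbb R^p$, $1\le p\le n$, with $v_j(K)\ge\kappa^j$ for all $1\le j\le p$ contains an integer point.*

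We fix such a $\kappa$ with $\kappa\ge\ln n$. Wang and Xue [24] obtain $\kappa=O(\ln n)$, but any polylogarithmic value suffices here.

**Lemma 1.** *Let* M *be an operator. Then $x\in\partial\mathrm M(K)$ if and only if*
$$\mathrm M(K\cap\{y\mid cy\ge\lceil cx\rceil\})\neq\emptyset\quad\text{for all }c\in\mathbb Z^n.$$
*Moreover,* ∂M *is an operator, $\mathrm M(K)=\emptyset$ implies $\partial\mathrm M(K)=\emptyset$, and $\mathrm M\subseteq\mathrm M'$ implies $\partial\mathrm M\subseteq\partial\mathrm M'$.*

*Proof.* The point $x$ violates $cx\le d$ exactly when $d+1\le\lceil cx\rceil$. As M preserves inclusion, it suffices to test $d+1=\lceil cx\rceil$. This proves the criterion.

Integer points of $K$ satisfy the criterion. Points outside $K$ do not, since an integral $c$ separates them strictly from $K$. The criterion is monotone in $K$ and in M. Taking $c=0$ gives the statement on emptiness. □

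Lemma 1 describes a game. A defender names a point $x$ of the current set, a prover names an integral $c$, and the set is intersected with $\{y\mid cy\ge\lceil cx\rceil\}$. Then $\delta(K)$ is the number of moves that the prover needs to empty $K$. The branching queries of Stabbing Planes [2] can be simulated by such moves, as part 1 of the next lemma shows.

If $K$ lies in a lattice flat $L$, then $\delta(K)$ may be computed inside $L\cong\mathbb R^p$. Indeed, up to integer constants, the integral forms on $\mathbb R^n$ restrict to exactly the integral forms on $\mathbb R^p$.

**Lemma 2.** *Let* M *be an operator and let $K\ne\emptyset$ be integer-free.*

1. *Let $H_1,\dots,H_s$ be closed halfspaces with rational normals that cover $\mathbb R^n$, or the two sides $\{cy\le d\}$ and $\{cy\ge d+1\}$ of an integral split. Then $\delta_{\mathrm M}(K)\le1+\max_i\delta_{\mathrm M}(K\cap H_i)$.*
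2. *Let $\ell_1,\dots,\ell_j$ be nonzero rational linear forms and $a_1,\dots,a_j>0$. Suppose that $K$ meets $N$ of the cells $\{y\mid a_iz_i\le\ell_i(y)\le a_i(z_i+1)\ \forall i\}$, $z\in\mathbb Z^j$. Then $\delta_{\mathrm M}(K)\le 2j+\log_2N+\max_R\delta_{\mathrm M}(K\cap R)$, where $R$ ranges over the cells.*

*Proof.* In both cases of part 1, every $x$ admits an integral $c'$ such that $\{c'y\ge\lceil c'x\rceil\}$ lies in some $H_i$. Now apply Lemma 1.

For part 2, let $K_1,\dots,K_s$ be the consecutive nonempty pieces into which the slabs of $\ell_1$ cut $K$. Put $w_i=2^{\delta_{\mathrm M}(K_i)}$ and $W=\sum_i w_i$. The Gilbert–Moore code [11] gives a binary tree with leaves $1,\dots,s$ in this order, in which leaf $i$ has depth at most $\log_2(W/w_i)+2$. Each inner node corresponds to a hyperplane on which $\ell_1$ is constant. Part 1 therefore gives $2^{\delta_{\mathrm M}(K)}\le4W$. Repeating this with $\ell_2,\dots,\ell_j$ gives $2^{\delta_{\mathrm M}(K)}\le4^j\sum_R2^{\delta_{\mathrm M}(K\cap R)}$, summed over the cells that meet $K$. □

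Nesting is at least as strong as running rounds.

**Proposition 1.** *For all $k,r\ge1$ we have $\partial^{kr}\mathrm I\subseteq(\partial^k\mathrm I)^r$.*

*Proof.* Let M and M′ be operators. For every closed halfspace $H$ we have $\mathrm M(K\cap H)\subseteq\mathrm M(K)\cap H$. Hence an inequality that M′ verifies for $\mathrm M(K)$ is verified by $\mathrm M'\circ\mathrm M$ for $K$. That is, $\partial(\mathrm M'\circ\mathrm M)\subseteq(\partial\mathrm M')\circ\mathrm M$. By induction on $k$, we get $\partial^k\mathrm M\subseteq(\partial^k\mathrm I)\circ\mathrm M$. Take $\mathrm M=\partial^{k(r-1)}\mathrm I$ and use induction on $r$. □

## 3 Strength of nested $\mathbb V$-closures

Sections 3.1 and 3.2 are devoted to the following result.

**Theorem 2** (Upper bound). *Every integer-free compact convex set $K\subseteq\mathbb R^n$ satisfies*
$$\delta(K)\le \tfrac1{2e}\,n\ln n+Cn\ln\ln n.$$
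*If $k-1$ is at least this bound, then $\partial^k\mathrm M(K)=K_I$ for every operator* M *and every compact convex set $K\subseteq\mathbb R^n$.*

In Section 3.3, we record the bound that bisection gives over a lattice closure.

**Proposition 2.** *For $1\le m<n$, every integer-free compact convex set $K\subseteq\mathbb R^n$ satisfies $\delta_{\mathrm{LC}_m}(K)\le C(n-m)\ln n$.*

### 3.1 A lemma on reduced bases

The factor $1/e$ below is the one found by Hanrot and Stehlé [14] in their analysis of Korkine–Zolotarev bases. We need a variant of their estimate.

**Lemma 3.** *Let $\Lambda>0$ and let $\beta_1,\dots,\beta_j$ be reals with*
$$\beta_i\le\Lambda+\frac{\beta_{i+1}+\dots+\beta_l}{l-i}\qquad\text{for all } i<l\le j.\tag{2}$$
*Let $T=\max_{0\le i\le j}\sum_{u>i}\beta_u$. Then one can write $\beta_i=\alpha_i+\gamma_i$ so that $\sum_i\alpha_i^+\le T$, every $\gamma_i\le\Lambda$, and $\sum_i\gamma_i^+\le j\Lambda/e$.*

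*Proof.* The vertices of the greatest convex minorant of the partial sums of $\beta$ divide $\{1,\dots,j\}$ into blocks. Let $\alpha_i$ be the average of $\beta$ on the block of $i$. These averages increase from block to block, so $\sum_i\alpha_i^+$ is a tail sum of $\beta$ and is at most $T$.

Consider a block of size $s$. On it, $\gamma$ satisfies (2), has sum zero, and has nonnegative initial sums. Its tail sums are thus nonpositive, and (2) gives $\gamma_i\le\Lambda$.

Let $0\le\lambda\le\Lambda$. Every maximal run of indices of the block with $\gamma_i\le\lambda$ has average at least $\lambda-\Lambda$. For a run that starts the block, this holds because its sum is nonnegative. For any other run, apply (2) to the preceding index. Hence the function $F(\lambda)=\sum_i(\lambda-\gamma_i)^+$, summed over the block, satisfies
$$F(\lambda)\le\Lambda\cdot|\{i\mid\gamma_i\le\lambda\}|=\Lambda F'(\lambda),$$
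where $F'$ is the right derivative. So $e^{-\lambda/\Lambda}F(\lambda)$ is nondecreasing on $[0,\Lambda]$. On the block this gives $\sum_i\gamma_i^+=F(0)\le F(\Lambda)/e=s\Lambda/e$. □

### 3.2 Proof of Theorem 2

We show that every integer-free convex body $K\subseteq\mathbb R^p$, $1\le p\le n$, has a lattice projection $\pi$ of some rank $j\ge1$ such that
$$\delta(K)\le \tfrac{1}{2e}\,j\ln n+Cj\ln\ln n+\max_{z\in\mathbb Z^j}\delta(K\cap\pi^{-1}(z)).\tag{3}$$
Every integer-free compact convex set lies in an integer-free convex body, and the only integer-free subset of $\mathbb R^0$ is empty. So the first assertion follows from (3) by induction on $p$.

The second assertion follows from the first. The polytope $P=K_I$ is described by integral inequalities $cx\le d$, and for each of them $K\cap\{cy\ge d+1\}$ is integer-free. Hence $\partial^k\mathrm I(K)=K_I$, and $\partial^k\mathrm M\subseteq\partial^k\mathrm I$ by Lemma 1.

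*Step 1: choosing coordinates.* Choose $\pi$, of rank $j\ge1$, to minimize $\rho=\operatorname{vol}(\pi K)^{1/j}$, and let $Q=\pi K$. Then $\rho<\kappa$ by Theorem 1, and $v_i(Q)\ge\rho^i$ for all $i\le j$.

By Milman's theorem [19], $Q$ is covered by $C^j$ translates of an ellipsoid of volume $\operatorname{vol}Q$. (Such coverings were brought to lattice enumeration in [5].) After a slight enlargement, the ellipsoid is $E=\{y\mid y^TG^{-1}y\le j\}$, with $G$ rational and $\operatorname{vol}E\le2\rho^j$.

Give linear forms the inner product $hGh'^T$. Let $h_1,\dots,h_j$ be a Korkine–Zolotarev basis of the integral forms on $\mathbb R^j$. Let $\ell_1,\dots,\ell_j$ be its Gram–Schmidt vectors, which are rational, and let $b_i=\|\ell_i\|$. By definition, $b_i$ is the minimum of the lattice projected orthogonally to $h_1,\dots,h_{i-1}$. Minkowski's theorem gives
$$b_i\le\sqrt{l-i+1}\,(b_i\cdots b_l)^{1/(l-i+1)}\qquad(i<l).$$
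Since $(1+\frac1s)\ln(s+1)\le1+\ln j$ for $1\le s<j$, the numbers $\beta_i=\ln b_i$ satisfy (2) with $\Lambda=(1+\ln j)/2$.

In the coordinates $\ell_i/b_i$, the ellipsoid $E$ is a ball of radius $\sqrt j$. Its image under $(h_1,\dots,h_i)$ therefore has volume at most $C^jb_1\cdots b_i$, and $\operatorname{vol}E\ge2^jb_1\cdots b_j$. Hence $\rho^i\le C^jb_1\cdots b_i$ and $b_1\cdots b_j\le\rho^j$. It follows that $b_{i+1}\cdots b_j\le(C\kappa)^j$ for all $i$, so $T\le Cj\ln\ln n$ in Lemma 3. Let $\alpha$ and $\gamma$ be given by that lemma. From now on we regard $h_i$ and $\ell_i$ as forms on $\mathbb R^p$, by composing with $\pi$.

*Step 2: passing to one cell.* Put $a_i=e^{\gamma_i}$. In the coordinates $\ell_i$, the ellipsoid $E$, and hence $Q$, is covered by $C^j$ boxes with sides $b_i$. Each box meets at most $\prod_i(e^{\alpha_i}+2)\le3^je^T$ cells with sides $a_i$. By Lemma 2(2), at a cost of $Cj\ln\ln n$ levels we may assume that the current set lies in one cell.

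*Step 3: shrinking the cell.* Let $g=\lceil\Lambda\rceil$. Sort the indices by decreasing $\gamma_i$ and divide them into consecutive groups of size $g$, the last possibly smaller. Let $J$ be a group and $\gamma_J=\max_{i\in J}\gamma_i$. For suitable $t_i$, the current set lies in
$$S(t,a)=\Big\{y\ \Big|\ \ell_i(y)\ge t_i\ (i\in J),\ \sum_{i\in J}(\ell_i(y)-t_i)\le a\Big\}$$
with $a=ge^{\gamma_J}$. The $|J|+1$ halfspaces
$$\ell_i(y)\ge t_i+\frac a{|J|+1}\quad(i\in J),\qquad\sum_{i\in J}(\ell_i(y)-t_i)\le\frac{|J|\,a}{|J|+1}$$
cover the space. Each of them cuts $S(t,a)$ down to a set $S(t',a')$ with $a'=a|J|/(|J|+1)\le ae^{-1/(g+1)}$. By Lemma 2(1), we reach $a\le1$ at a cost of at most $1+(g+1)(\gamma_J^++\ln g)$ levels.

The sorting gives $\sum_J\gamma_J^+\le\Lambda+\frac1g\sum_i\gamma_i^+$. So all groups together cost at most
$$\Big(1+\frac1g\Big)\frac{j\Lambda}e+(g+1)\Lambda+\Big\lceil\frac jg\Big\rceil\big(1+(g+1)\ln g\big)\ \le\ \frac{j\ln n}{2e}+Cj\ln\ln n .$$
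Afterwards, every $\ell_i$ ranges over an interval of length at most 1.

*Step 4: rounding.* Suppose that $h_1,\dots,h_{i-1}$ are constant on the current set. Then so is $h_i-\ell_i$, and $h_i$ ranges over an interval of length at most 1. Two levels of splits on $h_i$ either fix it to an integer or empty the set. After $2j$ levels the set lies in a fiber $\pi^{-1}(z)$ with $z\in\mathbb Z^j$. This proves (3). □

### 3.3 Proof of Proposition 2

Suppose that the current set lies in a lattice flat of dimension $p>m$. By the flatness theorem [15], some primitive integral form on this flat has width $O(p^2)$ on the set. Binary search with splits fixes its value, or empties the set, in $O(\ln n)$ levels. After $n-m$ such phases the set lies in a lattice flat $L$ of dimension $m$. Choose $\Pi\in\mathbb Z^{m\times n}$ mapping $L\cap\mathbb Z^n$ bijectively onto $\mathbb Z^m$. This $\Pi$ shows that $\mathrm{LC}_m$ maps the set to $\emptyset$. □

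## 4 Depth and the volumes of lattice projections

In this section we set
$$\theta=(8\kappa)^4,\qquad \Delta=2e^2\theta,\qquad\eta=\frac1e-\frac1\theta ,$$
and prove the following bound.

**Theorem 3.** *Let $1\le m\le D<n$ and $k\ge0$ be integers. Let $K\subseteq\mathbb R^n$ be a convex body such that*

1. *$v_j(K)\ge\theta^j$ for $1\le j\le D$, and*
2. *$v_j(K)>4^n\Delta^D\eta^{-k}$ for $D-m<j\le D$.*

*Then $\partial^k\mathrm{LC}_m(K)\ne\emptyset$.*

The defender will play centroids. By Grünbaum's inequality [13], a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Rounding is harmless while the body is wide in every lattice direction, and largeness assumptions of this kind underlie the results on mixed-integer centerpoints in [1, 3]. The prover, however, can make chosen directions thin. The defender will then retreat to a lattice flat, losing only a factor $\Delta$ per dimension. The choice of the directions to fix is modeled on the density-restoring arguments of communication complexity [12].

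### 4.1 Spread bodies and wide bodies

For a convex body $Q\subseteq\mathbb R^p$ and a lattice projection $\pi$ of rank $j<p$, let
$$f_{Q,\pi}(z)=\operatorname{vol}(Q\cap\pi^{-1}(z)).$$
This function is upper semicontinuous and has integral $\operatorname{vol}Q$. For $j=0$ it is the single number $\operatorname{vol}Q$. The Brunn–Minkowski inequality gives
$$f_{(A+B)/2,\pi}\big(\tfrac{a+b}2\big)\ge\sqrt{f_{A,\pi}(a)f_{B,\pi}(b)}.\tag{4}$$
In particular, $f_{Q,\pi}$ is log-concave.

**Definition 3.** *Let $Q\subseteq\mathbb R^p$ be a convex body, $0\le r<p$ and $w>0$.*

1. *$Q$ is* $r$-spread *if $f_{Q,\pi}\le\theta^{-j}\operatorname{vol}Q$ for all lattice projections $\pi$ of rank $j\le r$.*
2. *$Q$ is* $(r,w)$-wide *if $\operatorname{vol}Q\ge w$ and, for all lattice projections $\pi$ of rank $1\le j\le r$,*
$$\int_{\mathbb R^j}\min\{1,f_{Q,\pi}/w\}^{1/2}\ \ge\ \theta^{j/4}.\tag{5}$$

Wideness is preserved when $Q$ grows or $w$ decreases. We will use twice that
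$$\operatorname{vol}Q\ge w\ \text{ and }\ f_{Q,\pi}\le\theta^{-j/2}\operatorname{vol}Q\quad\text{imply (5).}\tag{6}$$
Indeed, the integrand is then at least $(f_{Q,\pi}/\operatorname{vol}Q)^{1/2}\ge\theta^{j/4}f_{Q,\pi}/\operatorname{vol}Q$.

**Lemma 4.** *Let $Q$ be $r$-spread with $r\ge1$, let $x$ be its centroid, and let $c\in\mathbb Z^p$. Then $Q'=Q\cap\{y\mid cy\ge\lceil cx\rceil\}$ is $(r,\eta\operatorname{vol}Q)$-wide.*

*Proof.* A nonzero $c$ is a positive integer multiple of a lattice projection of rank 1. Hence the part of $Q$ with $cx\le cy\le\lceil cx\rceil$ has volume at most $\operatorname{vol}Q/\theta$. Grünbaum's inequality gives $\operatorname{vol}Q'\ge\eta\operatorname{vol}Q$, which also holds for $c=0$. For $\pi$ of rank $1\le j\le r$ we get
$$f_{Q',\pi}\le\theta^{-j}\eta^{-1}\operatorname{vol}Q'\le\theta^{-j/2}\operatorname{vol}Q',$$
and (6) applies. □

**Lemma 5.** *Let $A,B\subseteq\mathbb R^p$ be convex bodies of volume at least $w$, and let $A$ be $r$-spread. Then $(A+B)/2$ is $(r,w)$-wide.*

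*Proof.* The volume of $(A+B)/2$ is at least $w$ by the Brunn–Minkowski inequality. Fix $\pi$ of rank $1\le j\le r$, and let $u$ be the integrand in (5) for $(A+B)/2$. The functions $\varphi=f_{A,\pi}/\operatorname{vol}A$ and $\psi=f_{B,\pi}/\operatorname{vol}B$ are probability densities, and $\varphi\le\theta^{-j}$. By (4),
$$u\big(\tfrac{a+b}2\big)\ge\min\{1,\varphi(a)\psi(b)\}^{1/4}.$$
If $\psi\le1$ everywhere, the Prékopa–Leindler inequality gives
$$\int u\ge\Big(\int\sqrt\varphi\int\sqrt\psi\Big)^{1/2}\ge\theta^{j/4}.$$
Otherwise fix $b$ with $\psi(b)>1$. Integrating over $a$ gives $\int u\ge2^{-j}\int\varphi^{1/4}\ge2^{-j}\theta^{3j/4}\ge\theta^{j/4}$. □

The next lemma is the retreat. For the right projection the largest fiber is spread, but it need not lie over an integer point. We find an integer point halfway between it and another large fiber, and then apply Lemma 5.

**Lemma 6.** *Let $Q\subseteq\mathbb R^p$, $p\le n$, be $(r,w)$-wide but not $r$-spread. Then there is a lattice flat $L$ of codimension $j$, $1\le j\le r$, such that $Q\cap L$ is $(r-j,\,w\Delta^{-j})$-wide in $L$.*

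*Proof.* Choose a lattice projection $\pi$ of rank $j\le r$ and a point $z^*$ that maximize $\theta^jf_{Q,\pi}(z^*)$. The maximum exists, because $\max f_{Q,\pi}$ tends to zero as the determinant of $\mathbb Z^p\cap\ker\pi$ grows. Write $f=f_{Q,\pi}$ and $f^*=f(z^*)$. Since $Q$ is not $r$-spread, $j\ge1$ and $f^*>w\theta^{-j}$.

Put $\tau=w(2\theta)^{-j}$ and consider the compact convex set
$$P=\{z\mid f(z)\ge e^{-2j}\tau\}=\{z\mid f(z)\ge w\Delta^{-j}\}.$$
We claim that $\operatorname{vol}(\sigma P)\ge(2\kappa)^i$ for every lattice projection $\sigma:\mathbb R^j\to\mathbb R^i$ with $1\le i\le j$. Define
$$g(a)=f_{Q,\sigma\pi}(a)=\int_{\sigma^{-1}(a)}f,\qquad h(a)=\max_{\sigma^{-1}(a)}f,$$
where for $i=j$ the integral means evaluation at a point. The choice of $\pi$ gives $g\le\theta^{j-i}f^*$.

Let $g(a)>0$ and $a'=(a+\sigma z^*)/2$. By log-concavity of $f$,
$$\theta^{j-i}f^*\ \ge\ g(a')\ \ge\ 2^{-(j-i)}\int_{\sigma^{-1}(a)}\sqrt{f^*f}\ \ge\ 2^{-(j-i)}g(a)\sqrt{f^*/h(a)} .$$
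Therefore $h(a')\ge\sqrt{f^*h(a)}\ge(2\theta)^{-j}g(a)$. So the function $u=\min\{1,h/\tau\}^{1/2}$ satisfies $u(a')\ge\min\{1,g(a)/w\}^{1/2}$. Since $Q$ is wide,
$$\int u\ge2^{-i}\theta^{i/4}=(4\kappa)^i .$$

On the other hand, $u$ is log-concave, $u(\sigma z^*)=1$, and $\{u\ge e^{-j}\}=\sigma P$. For $t\ge j$, the set $\{u\ge e^{-t}\}$ thus lies in the dilate of $\sigma P$ about $\sigma z^*$ with ratio $t/j$. Hence
$$\int u=\int_0^\infty e^{-t}\operatorname{vol}\{u\ge e^{-t}\}\,dt\le\Big(1+\frac{i!}{j^i}\Big)\operatorname{vol}(\sigma P)\le2\operatorname{vol}(\sigma P).$$
The two estimates prove the claim.

By the claim and Theorem 1, the body $(z^*+P)/2$ contains an integer point $z=(z^*+z')/2$ with $z'\in P$. Let $L=\pi^{-1}(z)$, and let $A$ and $B$ be the fibers of $Q$ over $z^*$ and $z'$. Both have volume at least $w\Delta^{-j}$, and $(A+B)/2\subseteq Q\cap L$. Translate $A$ and $B$ into $L$ by opposite vectors; this leaves $(A+B)/2$ unchanged.

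A lattice projection of $\ker\pi$ of rank $i\le r-j$ combines with $\pi$ to a lattice projection of $\mathbb R^p$ of rank $j+i$. By the choice of $\pi$, the corresponding fibers of $Q$ have volume at most $\theta^{-i}f^*=\theta^{-i}\operatorname{vol}A$. So $A$ is $(r-j)$-spread, and Lemma 5 completes the proof. □

### 4.2 Proof of Theorem 3

Put $w(q,t)=2^{-n}\Delta^{-q}\eta^t\operatorname{vol}K$. Call $Q\subseteq K$ a *$t$-position* if $Q$ is a convex body in a lattice flat of some codimension $q\le D$, and is $(D-q,w(q,t))$-wide there. Call the position *spread* if $Q$ is also $(D-q)$-spread. By repeated use of Lemma 6, every $t$-position contains a spread $t$-position.

We first claim that $K$ is a $0$-position. Let $\pi$ have rank $1\le j\le D$. By (6), we may assume that $f_{K,\pi}(z^*)>\theta^{-j/2}\operatorname{vol}K$ for some $z^*$. Every fiber over $(z^*+\pi K)/2$ contains a half-size copy of the fiber over $z^*$, so its volume is at least $\theta^{-j/2}w(0,0)$. By assumption 1, the integral in (5) is at least $\theta^{-j/4}2^{-j}\theta^j\ge\theta^{j/4}$.

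Next we claim that every $t$-position $Q$ with $t\le k$ has codimension $q\le D-m$. The Rogers–Shephard inequality [22] states that, for $\pi$ of rank $q$,
$$\operatorname{vol}(\pi K)\cdot\max f_{K,\pi}\le\binom nq\operatorname{vol}K .$$
If $q>D-m$, assumption 2 would give $\operatorname{vol}Q\le2^n\operatorname{vol}K/v_q(K)<w(q,t)$, a contradiction.

Finally, we show by downward induction on $t\le k$ that the centroid $x$ of a spread $t$-position $Q$ lies in $\partial^{k-t}\mathrm{LC}_m(Q)$. The case $t=0$ proves the theorem. Let $L$ be the flat of $Q$.

Let $t=k$ and $\Pi\in\mathbb Z^{m\times n}$. On $L$, the map $\Pi$ is the composition of a lattice projection $\pi$ of rank $j\le m\le D-q$ with an integral affine map. It suffices to show that $x\in\operatorname{conv}S$ for the compact set $S=\{y\in Q\mid\pi y\in\mathbb Z^j\}$. This is clear for $j=0$. For $j\ge1$, let $H$ be a closed halfspace of $L$ containing $x$. Then $\operatorname{vol}(Q\cap H)\ge\operatorname{vol}Q/e$. As $Q$ is spread, every lattice projection of $Q\cap H$ of rank $1\le i\le j$ has volume at least $\theta^i/e\ge\kappa^i$. By Theorem 1, $\pi(Q\cap H)$ contains an integer point. So $S$ meets every such $H$, and $x\in\operatorname{conv}S$.

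Now let $t<k$ and $c\in\mathbb Z^n$. Since $D-q\ge1$, Lemma 4 shows that $Q'=Q\cap\{cy\ge\lceil cx\rceil\}$ is a $(t+1)$-position. It contains a spread one, so $\partial^{k-t-1}\mathrm{LC}_m(Q')\neq\emptyset$ by induction. Lemma 1 gives $x\in\partial^{k-t}\mathrm{LC}_m(Q)$. □

## 5 Nested $\mathbb V$-closures of simplices and other prescribed shapes

It remains to find integer-free bodies whose proper lattice projections are large. Random lattices provide them. The estimate below is the one behind the known lower bounds for Rankin's constants [10, 23].

**Lemma 7.** *Every convex body $K_0\subseteq\mathbb R^n$ has an integer-free invertible affine image $K$ with*
$$v_j(K)\ge C^{-j}\,n^{j(n-j)/(2n)}\qquad(1\le j<n).$$
*If $K_0$ is a rational polytope, then $K$ can be chosen rational.*

*Proof.* Let $\omega_i$ be the volume of the unit ball of $\mathbb R^i$. By Thunder's mean value formula [23], a Haar-random lattice of determinant 1 has on average
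$$\frac{H^n}n\binom nj\prod_{i=1}^j\frac{\omega_{n-j+i}}{\omega_i\,\zeta(n-j+i)}\ \prod_{i=2}^j\zeta(i)$$
primitive sublattices of rank $j$ and determinant at most $H$. We have
$$\omega_{n-j+i}/\omega_i\le\omega_{n-j}\le(2\pi e/(n-j))^{(n-j)/2}.$$
Also $(n/(n-j))^{n-j}\le e^j$ and $\prod_{i\ge2}\zeta(i)<3$. So the average is at most $H^nC_1^{jn}n^{-j(n-j)/2}$ for an absolute constant $C_1$.

For $H=H_j:=(2C_1)^{-j}n^{j(n-j)/(2n)}$, these averages sum over $1\le j<n$ to less than 1. Hence there is a lattice $\Gamma$ of determinant 1 in which, for all $1\le j<n$, every primitive sublattice of rank $j$ has determinant greater than $H_j$. Let the rows of the matrix $U$ be a basis of $\Gamma$.

Let $K_1$ be an affine image of $K_0$ of volume $1/2$ whose covariance matrix is a multiple of the identity. Every log-concave probability density $\varphi$ on $\mathbb R^j$ satisfies
$$C^{-j}\le\sup\varphi\cdot(\det\operatorname{Cov}\varphi)^{1/2}\le C^j.$$
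The lower bound is classical, and the upper bound is the slicing theorem of Klartag and Lehec [16]. The lower bound shows that the variance of $K_1$ in each direction is at least a positive absolute constant. The upper bound then shows that its $j$-dimensional marginals have density at most $C^j$. So all orthogonal projections of $K_1$ of dimension $j$ have volume at least $C^{-j}$.

If $\pi$ is a lattice projection of rank $j$, the rows of $\pi U$ are a basis of a primitive sublattice $W$ of $\Gamma$. The volume of $\pi UK_1$ is $\det W$ times the volume of the orthogonal projection of $K_1$ onto the span of $W$. Hence $v_j(UK_1)\ge C^{-j}H_j$. A random translate of $UK_1$ contains $1/2$ integer point on average, so some translate $K$ is integer-free.

A slight dilate of $K$ about an interior point is still integer-free and contains $K$ in its interior. Both properties survive a small perturbation that makes the affine map rational, and $v_j$ is monotone under inclusion. □

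**Theorem 4** (Lower bound). *Every convex body in $\mathbb R^n$ has an integer-free invertible affine image $K$ such that, for all $1\le m<n$ and all operators* M *with $\mathrm{LC}_m\subseteq\mathrm M$,*
$$\delta_{\mathrm M}(K)\ \ge\ \frac18\Big(1-\frac{m^2}{n^2}\Big)\,n\ln n-Cn\ln\ln n .$$
*For a rational polytope, the image can be chosen rational.*

*Proof.* Take $K$ from Lemma 7. By Lemma 1 it suffices to treat $\mathrm M=\mathrm{LC}_m$. We may assume that the right-hand side is nonnegative; let $k$ be its integer part. We check the assumptions of Theorem 3 for $D=\lfloor(n+m)/2\rfloor$, with the constant $C$ of the statement sufficiently large.

Nonnegativity implies $n^{(n-m)/(4n)}\ge(\ln n)^C$. For $j\le D$ we have $n-j\ge(n-m)/2$. So $v_j(K)^{1/j}$ is at least a fixed positive multiple of $(\ln n)^C$, which exceeds $\theta=O(\ln^{12}n)$. This is assumption 1.

For $D-m<j\le D$ we have $j(n-j)\ge(n^2-m^2)/4$, and so
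$$\ln v_j(K)\ge\frac{n^2-m^2}{8n}\ln n-O(n).$$
On the other hand, $\ln(1/\eta)=1+O(1/\theta)$, $\theta\ge\ln n$ and $k\le n\ln n$. Hence $\ln(4^n\Delta^D\eta^{-k})\le k+O(n\ln\ln n)$. This gives assumption 2, and so $\delta_{\mathrm{LC}_m}(K)>k$. □

Theorem 4 for a rational simplex, with $m=1$ and $\mathrm M=\mathrm I$, completes the proof of (1). Combining it with Proposition 2 gives the following.

**Corollary 1.** *There is a constant $C$ such that, for $1\le m\le n-Cn\ln\ln n/\ln n$, the largest value of $\delta_{\mathrm{LC}_m}(K)$ over integer-free compact convex sets $K\subseteq\mathbb R^n$ is $\Theta((n-m)\log n)$. This order is attained by a rational simplex.*

The same simplex also has high rank in the usual sense.

**Corollary 2.** *There is an integer-free rational simplex $P\subseteq\mathbb R^n$ such that, for every $k\ge1$, every operator* M *with $\partial^k\mathrm I\subseteq\mathrm M$ needs at least $\frac1k\big(\frac18n\ln n-Cn\ln\ln n\big)$ rounds to empty $P$. In particular, $P$ has rank $\Omega(n\log n)$ with respect to* GC, SC, ∂GC *and* ∂SC.

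*Proof.* By Proposition 1, $\partial^{kr}\mathrm I(P)\subseteq\mathrm M^r(P)$, so Theorem 4 applies. For the last statement, recall that $\mathrm{GC}=\partial\mathrm I$. It remains to check that $\partial^2\mathrm I\subseteq\mathrm{SC}$, which is proved for polytopes in [9].

If $x\notin\mathrm{SC}(K)$, some integral $c$ separates $x$ strictly from the parts of $K$ on the two sides of a split. Then $K\cap\{cy\ge\lceil cx\rceil\}$ misses both sides, and has depth at most 1 by Lemma 2(1). Hence $x\notin\partial^2\mathrm I(K)$. □

## 6 Concluding remarks

The planar theorem of [9] extends to every dimension, with a number of nested verifications that does not depend on the coefficients. This number has order $n\log n$. A much stronger innermost verifier, such as $\mathrm{LC}_m$ with $m=\lfloor0.99n\rfloor$, leaves the order unchanged.

We have not determined the leading constant in (1). Both proofs exchange one level for a factor $e$ of volume, through simplices in Section 3 and through Grünbaum's inequality in Section 4. The remaining gap comes from the lattice estimates, where we use Korkine–Zolotarev bases on one side and random lattices on the other.

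The lower bound needs general integer variables, since Lemma 2(1) gives depth at most $n$ for every integer-free polytope in $[0,1]^n$. We do not know whether some such polytope has depth $\Omega(n)$.
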